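\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Global Controllability of Quasilinear Systems of ODEs with Coefficients in a Convex Cone: the Sharp Rate of Degeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact control problem for $\dot y=-A(t,y)y+B(t,y)u+f(t,y)$ with continuous coefficients. Contrary to a theorem of Djordjevic, Konjik, Mitrovi\'c and Novak, invertibility of the Gramians of all frozen linear systems does not imply global controllability, even if $A$ is symmetric and positive definite. We prove the following replacement. Let $(A,B)$ take values in a convex cone, open in its linear span, in which every analytic path defines a controllable linear system. Let $\rho$ be the distance from $(A,B)$ to the relative boundary of the cone, divided by $1+|(A,B)|+|f|$. If $|y|\rho\to\infty$ as $|y|\to\infty$, uniformly in $t$, then the system is globally exactly controllable in any time. The matrix $A$ need not be symmetric, non-negative, smooth or bounded. For a constant $B$ that is not surjective, the rate $1/|y|$ is optimal in every such cone. As an application, the porous media type system $\dot y=-|y|^mAy+Bu$, with constant matrices and $m>-1$, is globally controllable if and only if the Kalman condition holds.

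\vskip5pt
\noindent{\bf MSC (2020):} Primary: 93B05; Secondary: 34H05, 93C10, 93C15
\end{abstract}

\section{Introduction}

One of the first questions about a controlled evolution is whether it can be driven from any state to any other in a prescribed time. For linear ODEs the answer is given by the controllability Gramian and, when the coefficients are constant, by the Kalman rank condition \cite[Chapter 1]{Cor}. We study this question for the quasilinear system
\begin{equation}\label{sys}
\dot y=-A(t,y)y+B(t,y)u+f(t,y),\qquad y(t)\in\R^d,\quad u(t)\in\R^n .
\end{equation}

The classical approach is to freeze the state in the coefficients. One fixes a function $v$, controls the linear system
\begin{equation}\label{frozen}
\dot y=-A(t,v(t))y+B(t,v(t))u+f(t,v(t)),
\end{equation}
and looks for a fixed point of $v\mapsto y$. Davison and Kunze \cite{DK} did this for bounded $A$ and $B$, assuming that the Gramians of \eqref{frozen} are invertible uniformly in $v$. Bounded and sublinear perturbations were treated by Lukes \cite{Luk} and Dauer \cite{Dau}; see also \cite[Theorem 3.40]{Cor}. Tamekue and Ching \cite{TC} recently extended the scheme to drifts built from globally Lipschitz vector fields, again under coercivity bounds for Gramians.

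Drifts of faster growth are usually handled through their structure. The Lie bracket criteria of Jurdjevic and Kupka \cite{JK} and of Beauchard and Pozzoli \cite{BP} concern polynomial and smooth vector fields, respectively. The results of Korobov and Pavlichkov \cite{KP} concern triangular systems and their bounded perturbations.

Our starting point is the paper of Djordjevic, Konjik, Mitrovi\'c and Novak \cite{DKMN}. Its main result, Theorem 3.1, asserts that \eqref{sys} with $f=0$ is globally controllable if $A$ is smooth, symmetric and non-negative definite, $B$ is smooth and bounded, and the Gramian of \eqref{frozen} is invertible for each continuous $v$. No uniformity in $v$ and no bound on $A$ are required. As we show in Proposition \ref{counter}, this assertion is false. The frozen systems may lose controllability so quickly at infinity that large states are of no help. The problem is therefore to find how fast they may be allowed to degenerate.

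We solve this problem when $(A,B)$ takes values in a convex cone $\cC$, open in its linear span, such that every analytic path in $\cC$ has an invertible Gramian. With $\partial\cC$ denoting the relative boundary, Theorem \ref{main} shows that
\begin{equation}\label{rate}
\frac{|y|\,\dist\big((A,B)(t,y),\partial\cC\big)}{1+|(A,B)(t,y)|+|f(t,y)|}\longrightarrow\infty
\quad\text{as } |y|\to\infty, \text{ uniformly in } t,
\end{equation}
implies global exact controllability in any time. The coefficients need only be continuous. They may grow arbitrarily fast, the frozen Gramians need not be uniformly invertible, and uncontrolled solutions may blow up. If $B$ is constant and not surjective, then both the Gramian hypothesis and the rate are necessary for controllability of the corresponding class of systems (Theorem \ref{sharp}).

The cone hypothesis is in general stronger than the Gramian hypothesis of \cite{DKMN}. For autonomous $C^1$ systems with one control, however, it follows from invertibility of the frozen Gramians for all final times (Theorem \ref{single}). For these systems only the rate has to be added.

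The classical fixed point argument takes place in a ball of $C([0,T];\R^d)$, and the resulting Gramian estimate does not reach the rate \eqref{rate} (Remark \ref{compare}). The main new idea is to replace the ball by a tube $|y(s)|<r(s)$ whose radius has a dense family of thin, high spikes. We show that one such tube serves all the frozen systems at once. Three of the tools are borrowed. State-dependent changes of time are standard (see e.g.\ \cite{SF}), and a rescaling by constants is used in \cite{DKMN}. Adjoint equations driven by measures come from optimal control with state constraints \cite{Vin}. The reduction of dimension in Lemma \ref{key} is in the spirit of the zero dynamics algorithm \cite{Isi}.

Section 2 contains the notation, the counterexample and our assumptions. In Section 3 we control linear systems inside the tube. In Section 4 we prove the main theorem, its converse and the single-input version. Section 5 gives applications to porous media type systems and population dynamics.

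\section{Notation, preliminary results and assumptions}

We write $|\cdot|$ for the Euclidean norm of vectors, of matrices and of elements of $\M=\R^{d\times d}\times\R^{d\times n}$, and also for the Lebesgue measure of a set. The transpose of $M$ is $M^*$. Throughout, $A$, $B$ and $f$ are continuous on $[0,T]\times\R^d$.

\begin{defin}
System \eqref{sys} is \emph{exactly controllable} on $[0,T]$ if for all $y^0,y^T\in\R^d$ there are $u\in C([0,T];\R^n)$ and $y\in C^1([0,T];\R^d)$ which satisfy \eqref{sys}, $y(0)=y^0$ and $y(T)=y^T$.
\end{defin}

A \emph{path} is a bounded measurable map $X=(M,N):[0,S]\to\M$, where $S>0$. Let $\Phi(t,s)$ be the transition matrix of $z'=-Mz$. The Gramian of the path is
$$
\int_0^S\Phi(S,s)N(s)N(s)^*\Phi(S,s)^*\,ds .
$$
It is invertible if and only if $z'=-Mz+Nw$ can be steered between any two states on $[0,S]$, and the control can then be taken bounded \cite[Section 1.2]{Cor}. Putting $p(s)=\Phi(S,s)^*p(S)$, we see that it is singular if and only if
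\begin{equation}\label{adj}
p'=M^*p,\qquad N^*p=0\quad\text{a.e. on }[0,S]
\end{equation}
has a non-zero solution. For $v\in C([0,T];\R^d)$, the \emph{frozen Gramian} $G(v)$ is the Gramian of $t\mapsto(A,B)(t,v(t))$.

\begin{prop}\label{counter}
Let $d=2$, $n=1$, $f=0$ and
$$
A(y)=\begin{pmatrix}1&\kappa(y)\\ \kappa(y)&1\end{pmatrix},\qquad
\kappa(y)=\frac1{2\sqrt{1+|y|^2}},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.
$$
Then $A$ is analytic, bounded, symmetric and uniformly positive definite, and $G(v)$ is invertible for all $T>0$ and all $v$. Nevertheless, every trajectory starting at the origin satisfies $|y_2(t)|\le1/2$ for all $t$.
\end{prop}

\begin{proof}
The eigenvalues of $A$ lie in $[1/2,3/2]$. In \eqref{adj} we have $p_1\equiv0$, so $0=p_1'=\kappa(v)p_2$ and $p\equiv0$. Finally, $\dot y_2=-y_2-\kappa(y)y_1$ and $|\kappa(y)y_1|\le1/2$.
\end{proof}

In \cite{DKMN} the Gramian is written with $\exp(-\int_0^tA)$ in place of $\Phi(T,t)$. The matrices $A(y)$ above commute, so that expression equals $G(v(T-\cdot))$ and is invertible as well. Hence Proposition \ref{counter} disproves \cite[Theorem 3.1]{DKMN}. In the proof given there, the scaling constant is chosen after the frozen function, and the continuation step does not bound the state up to time $T$. The example also disproves the averaged statement \cite[Theorem 4.2]{DKMN}, since adding an It\^o integral with mean zero leaves $|Ey_2(t)|\le1/2$.

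For comparison with our main result, we record what the argument of \cite{DK} gives in the setting of \cite{DKMN} when the constants are tracked. Let $\gamma(R)$ be the infimum of the least eigenvalue of $G(v)$ over $\|v\|_\infty\le R$.

\begin{prop}\label{ball}
Let $f=0$, let $A$ be non-negative definite and let $B$ be bounded. If $\sup_RR^2\gamma(R)=\infty$, then \eqref{sys} is exactly controllable on $[0,T]$. The condition $\inf_{R\ge1}R^2\gamma(R)>0$ is not sufficient.
\end{prop}

\begin{proof}
The matrices $\Phi(t,s)$, $s\le t$, are contractions. If $\|v\|_\infty\le R$ and $\gamma(R)>0$, the control of least $L^2$ norm for \eqref{frozen} therefore gives
$$
\|y\|_\infty\le|y^0|+\sqrt T\,\|B\|_\infty\,(|y^0|+|y^T|)\,\gamma(R)^{-1/2}.
$$
Since $\gamma$ is bounded, the right-hand side is at most $R$ for a suitable large $R$. The control is $B^*\Phi(T,\cdot)^*G(v)^{-1}(y^T-\Phi(T,0)y^0)$, which is continuous in $(t,v)$ and uniformly bounded. So $v\mapsto y$ is a compact continuous self-map of the ball, and Schauder's theorem applies.

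For the system of Proposition \ref{counter}, put $\vartheta(t)=\int_t^T\kappa(v)\,ds$ and $h=\tanh\vartheta$. Then $\Phi(T,t)B=e^{t-T}\cosh\vartheta\,(1,-h)^*$, and so $G(v)\ge e^{-2T}H$ with $H=\int_0^T(1,-h)^*(1,-h)\,dt$. If $\|v\|_\infty\le R$ and $R\ge1$, then $-h'\ge c_T/R$ for some $c_T>0$. Hence
$$
\det H=\frac12\int_0^T\!\!\int_0^T(h(t)-h(s))^2\,ds\,dt\ge \frac{c_T^2T^4}{12R^2}.
$$
The trace of $H$ is at most $2T$, and therefore $\inf_{R\ge1}R^2\gamma(R)>0$.
\end{proof}

We now formulate our assumptions. By a \emph{cone} we mean a non-empty convex set which does not contain $0$, is invariant under multiplication by positive numbers, and is open in its linear span. For a cone $\cC$ with span $\cV$ we put
$$
\delta(X)=\dist(X,\cV\setminus\cC),\qquad X\in\cV .
$$
This function is continuous and positively homogeneous, and $0<\delta(X)\le|X|$ on $\cC$. For $c>0$ the set $\{\delta\ge c\}$ is closed and convex, because it consists of the centres of the open balls of $\cV$ of radius $c$ contained in $\cC$.

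\begin{defin}
A cone $\cC\subset\M$ is a \emph{Gramian cone} if, for every $S>0$, every real-analytic path $[0,S]\to\cC$ has an invertible Gramian.
\end{defin}

This is a qualitative condition, with no lower bound on the Gramians. Write $\Gamma=(A,B)$. We shall assume the following.

\begin{itemize}
\item[(i)] There is a Gramian cone $\cC$ such that $\Gamma(t,y)\in\cC$ for all $(t,y)\in[0,T]\times\R^d$.
\item[(ii)] The functions
$$
\rho(t,y)=\frac{\delta(\Gamma(t,y))}{1+|\Gamma(t,y)|+|f(t,y)|},\qquad
\eps(R)=\min_{0\le t\le T,\ |y|\le R}\rho(t,y)
$$
satisfy $\sup_{R>0}R\,\eps(R)=\infty$.
\end{itemize}

The function $\eps$ is non-increasing, with values in $(0,1)$. Condition (ii) follows from \eqref{rate}. Indeed, if $|y|\rho\ge C$ for $|y|\ge R_C$, then $R\eps(R)\ge\min\{R\eps(R_C),C\}$ for $R\ge R_C$.

\begin{rem}\label{constB}
Multiplying $B$ by a positive continuous function only renames the control. This simplifies the assumptions when $B\ne0$ is constant. Suppose that $A$ takes values in a cone $\cC_0\subset\R^{d\times d}$, with distance function $\delta_0$, and that
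\begin{equation}\label{G0}
(M(\cdot),B)\text{ has an invertible Gramian for every analytic }M:[0,S]\to\cC_0,\ S>0 .
\end{equation}
By \eqref{adj}, $\cC_0\times\{\beta B:\beta>0\}$ is a Gramian cone, and $\delta(M,\beta B)=\min\{\delta_0(M),\beta|B|\}$. Replacing $B$ by $(1+|A|)B/|B|$, we obtain (i) and $\rho\ge\rho_0/2$, where
\begin{equation}\label{rho0}
\rho_0=\frac{\delta_0(A)}{1+|A|+|f|}.
\end{equation}
It is thus enough to check (ii) with $\rho_0$ in place of $\rho$.
\end{rem}

\section{A constrained control problem for linear systems}

In this section $\cC$ is a Gramian cone with span $\cV$, and $\eps:(0,\infty)\to(0,1]$ is non-increasing with $\sup_RR\eps(R)=\infty$. We first turn the qualitative Gramian hypothesis into an inequality. The inequality is linear in $\delta$, and this is the source of the rate $1/|y|$.

\begin{lem}\label{key}
Let $I$ be an open interval and let $X=(M,N)$ be measurable on $I$, with values in $\cC$ a.e. Let $p:I\to\R^d\setminus\{0\}$ be right-continuous and differentiable a.e., with $N^*p=0$ a.e. Then there are a non-empty open interval $J\subset I$ and $c_1>0$ such that
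\begin{equation}\label{defect}
|p'-M^*p|\ge c_1\,\delta(X)\quad\text{a.e. on }J .
\end{equation}
In particular, every path with values in $\cC$ a.e.\ has an invertible Gramian.
\end{lem}

\begin{proof}
Consider the pairs $(J,Y)$ in which $J\subset I$ is a non-empty open interval and $Y\subset\R^d\setminus\{0\}$ is an embedded real-analytic submanifold containing $p(J)$. One such pair is $(I,\R^d\setminus\{0\})$. Choose a pair for which $\dim Y$ is least. If $s\in J$ and $U$ is an open neighbourhood of $p(s)$ in $Y$, then by right-continuity $((s,s'),U)$ is again a minimal pair for some $s'>s$. We call this replacement localization. After localizing, $Y$ is connected and is covered by one analytic chart.

\emph{Step 1. An analytic function $h$ on $Y$ which vanishes on $p(J)$ vanishes identically.} Suppose that $dh\ne0$ at $p(s)$ for some $s\in J$. Near $p(s)$, the zero set of $h$ is then an analytic submanifold of smaller dimension, and it contains $p((s,s'))$ for some $s'>s$. This contradicts minimality. So the first partial derivatives of $h$ in the chart vanish on $p(J)$. By induction all derivatives do, and $h\equiv0$.

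\emph{Step 2. A family of linear maps of constant rank.} For $q\in Y$ let $\Pi_q$ be the orthogonal projection of $\R^d$ onto $(T_qY)^\perp$, and define
$$
L_q:\cV\to\R^d\times\R^n,\qquad L_q(M,N)=(\Pi_qM^*q,\;N^*q).
$$
This linear map depends analytically on $q$. Apply Step 1 to a minor of the largest order that is not identically zero. It shows that the maximal rank of $L_q$ is attained at a point of $p(J)$. After localizing, the rank is constant on $Y$. The Moore--Penrose inverse $L_q^+$ is then analytic in $q$. After localizing once more, its norm is at most a constant $C>0$ on $Y$.

\emph{Step 3. For every $q\in Y$, the kernel of $L_q$ does not meet $\cC$.} Suppose that $X_0\in\cC\cap\ker L_{q_0}$, and put
$$
X_q=(M_q,N_q)=X_0-L_q^+L_qX_0\in\ker L_q .
$$
This is analytic in $q$ and equals $X_0$ at $q_0$. Since $\cC$ is open in $\cV$, it lies in $\cC$ for $q$ near $q_0$. The analytic vector field $q\mapsto M_q^*q$ is tangent to $Y$, and $N_q^*q=0$. Let $q(s)$ be its integral curve from $q_0$. On a short interval, $s\mapsto X_{q(s)}$ is an analytic path in $\cC$ for which $q(s)$ is a non-zero solution of \eqref{adj}. This is impossible in a Gramian cone.

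\emph{Step 4. Conclusion.} Let $X\in\cC$ and $q\in Y$. By Step 3, $X-L_q^+L_qX\in\cV\setminus\cC$, so that $\delta(X)\le C|L_qX|$. At almost every $s\in J$ we have $p'\in T_pY$ and $N^*p=0$. At such a point
$$
|L_pX|=|\Pi_p(M^*p-p')|\le|p'-M^*p| ,
$$
which gives \eqref{defect} with $c_1=1/C$. A non-zero solution of \eqref{adj} vanishes nowhere and would violate \eqref{defect}. This proves the last assertion.
\end{proof}

We now construct the tube. Fix $0<S\le1/4$ and $K\ge1$, and put $J_0=[0,S]$ and $R_0=24K$. Choose non-empty open intervals $J_1,J_2,\dots\subset(0,S)$ whose centres are dense in $(0,S)$ and which satisfy $|J_{k+1}|\le|J_k|/3$. Every non-empty open subinterval of $(0,S)$ contains infinitely many of them. Since $\limsup_{R\to\infty}R\eps(R)=\infty$, we can choose $R_0<R_1<R_2<\cdots$ so that
\begin{equation}\label{spikes}
R_k\,\eps(R_k)\,|J_k|\ge k,\qquad k\ge1 .
\end{equation}
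Define
$$
r(s)=\sup\{R_k:\ s\in J_k\},\qquad
\cO=\{z\in C([0,S];\R^d):\ |z(s)|<r(s)\text{ for all }s\}.
$$
The function $r$ is lower semicontinuous, so the convex set $\cO$ is open. Since $\sum|J_k|<\infty$, the function $r$ is finite a.e. Since $\sum_{l>k}|J_l|\le|J_k|/2$, we also have
\begin{equation}\label{half}
|\{s\in J_k:\ r(s)=R_k\}|\ge|J_k|/2 .
\end{equation}

Let $\Theta$ be the set of all $\theta=(X,g,\xi,\eta)$, where $X=(M,N):[0,S]\to\cV$ and $g:[0,S]\to\R^d$ are measurable, $\xi,\eta\in\R^d$, and
\begin{equation}\label{Theta}
|X(s)|\le1,\quad \delta(X(s))\ge\eps(r(s)),\quad |g(s)|\le1\quad\text{a.e.},\qquad |\xi|,|\eta|\le K .
\end{equation}
For $\theta\in\Theta$ we consider the control problem
\begin{equation}\label{lin}
z'=-Mz+Nw+g,\qquad z(0)=\xi,\qquad z(S)=\eta .
\end{equation}

\begin{thm}\label{tube}
For every $\theta\in\Theta$, problem \eqref{lin} has a solution with $w\in L^\infty(0,S;\R^n)$ and $z\in\cO$.
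\end{thm}

\begin{proof}
Let $\cZ\subset C([0,S];\R^d)$ be the affine space of all $z$ which solve \eqref{lin} for some bounded $w$. It is non-empty by Lemma \ref{key}. Suppose that $\cZ\cap\cO=\emptyset$. By the Hahn--Banach and Riesz theorems, some finite $\R^d$-valued measure $\mu$ on $[0,S]$ separates these sets. A linear functional bounded below on an affine space is constant there. So there is a number $c$ such that
$$
\int z\cdot d\mu<c\quad(z\in\cO),\qquad \int z\cdot d\mu=c\quad(z\in\cZ).
$$
Since $0\in\cO$, we have $c>0$. Every continuous $z$ supported in $J_k$ with $|z|<R_k$ belongs to $\cO$, and $J_k$ is open in $[0,S]$. Hence the total variation of $\mu$ satisfies
\begin{equation}\label{mu}
|\mu|(J_k)\le c/R_k,\qquad k\ge0 .
\end{equation}

We next construct an adjoint state. Let $z_w(t)=\int_0^t\Phi(t,s)Nw\,ds$. The linear functional $w\mapsto\int z_w\cdot d\mu$ vanishes whenever $z_w(S)=0$. It therefore equals $q\cdot z_w(S)$ for some $q\in\R^d$. Put
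$$
p(s)=\Phi(S,s)^*q-\int_{(s,S]}\Phi(t,s)^*\,d\mu(t),\qquad 0\le s\le S.
$$
This function is right-continuous and of bounded variation, $p(S)=q$, and
\begin{equation}\label{BV}
p(t)-p(s)=\int_s^tM^*p\,d\sigma+\mu((s,t]),\qquad s<t .
\end{equation}
By Fubini's theorem,
$$
0=q\cdot z_w(S)-\int z_w\cdot d\mu=\int_0^SN^*p\cdot w\,ds
$$
for all bounded $w$. Thus $N^*p=0$ a.e. The same computation for an element of $\cZ$ gives
\begin{equation}\label{dual}
q\cdot\eta-c=\big(p(0)-\mu(\{0\})\big)\cdot\xi+\int_0^Sp\cdot g\,ds .
\end{equation}

We claim that $p$ vanishes nowhere. Let $P=\sup|p|$. From \eqref{dual} and \eqref{mu} with $k=0$,
$$
c\le(2K+S)P+Kc/R_0\le3KP+c/2 .
$$
Hence $c\le6KP$, so $P>0$ and $|\mu|([0,S])\le c/R_0\le P/4$. By \eqref{BV}, $|p(t)-p(s)|\le SP+P/4\le P/2$ for all $s,t$. Therefore $|p|\ge P/2$ everywhere.

Lemma \ref{key} now gives an interval $J\subset(0,S)$ on which \eqref{defect} holds. By \eqref{BV}, the function $p'-M^*p$ is the density of the absolutely continuous part of $\mu$. For each $k\ge1$ with $J_k\subset J$, we use \eqref{mu}, \eqref{defect}, \eqref{Theta}, \eqref{half} and \eqref{spikes} to get
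$$
\frac c{R_k}\ \ge\ \int_{J_k}|p'-M^*p|\,ds\ \ge\ c_1\int_{J_k}\eps(r(s))\,ds\ \ge\ \frac{c_1}2\,\eps(R_k)|J_k|\ \ge\ \frac{c_1k}{2R_k}.
$$
Thus $k\le2c/c_1$ for infinitely many $k$, which is a contradiction.
\end{proof}

For the fixed point argument, the solution must depend continuously on $\theta$. The conditions \eqref{Theta} define a bounded, closed and convex subset of $L^2(0,S;\cV\times\R^d)\times\R^{2d}$. We give $\Theta$ the weak topology, in which it is compact and metrizable.

\begin{lem}\label{select}
One can choose solutions $(w_\theta,z_\theta)$ of \eqref{lin}, with $w_\theta\in C_c^\infty((0,S);\R^n)$ and $z_\theta\in\cO$, so that $\theta\mapsto z_\theta$ is continuous from $\Theta$ to $C([0,S];\R^d)$.
\end{lem}

\begin{proof}
Let $z[\theta,w]$ solve the equation and the initial condition in \eqref{lin}. If $\theta_j\to\theta$ in $\Theta$ and bounded controls $w_j$ converge uniformly to $w$, then $z[\theta_j,w_j]\to z[\theta,w]$ uniformly. Indeed, these functions are uniformly bounded and uniformly Lipschitz by Gronwall's lemma. Each uniform limit point satisfies the limiting integral equation, whose solution is unique.

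Fix $\theta_0\in\Theta$. The linear map $E_\theta w=z[\theta,w](S)-z[\theta,0](S)$ is onto $\R^d$ and is continuous for the $L^1$ norm of $w$. So there are $w_1,\dots,w_d\in C_c^\infty$ such that the vectors $E_{\theta_0}w_i$ form a basis. Take the control given by Theorem \ref{tube} for $\theta_0$. Approximate it in $L^1$ by an element of $C_c^\infty$, and remove the error in the final state by adding a small combination of the $w_i$. As $\cO$ is open, we obtain $w_0\in C_c^\infty$ which solves \eqref{lin} for $\theta_0$ with a state in $\cO$.

For $\theta$ near $\theta_0$ the vectors $E_\theta w_i$ still form a basis. Hence there are unique numbers $b_i(\theta)$ such that $w_0+\sum_ib_i(\theta)w_i$ solves \eqref{lin} for $\theta$. They are continuous in $\theta$ and vanish at $\theta_0$. The corresponding state therefore lies in $\cO$ for all $\theta$ in a neighbourhood of $\theta_0$.

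Cover $\Theta$ by finitely many such neighbourhoods and combine the local controls by a continuous partition of unity. Since $z[\theta,w]$ is affine in $w$ and $\cO$ is convex, the result has the required properties.
\end{proof}

\section{The control problem for the nonlinear system}

We can now prove the main result.

\begin{thm}\label{main}
Let $T>0$, and let $A$, $B$ and $f$ be continuous and satisfy (i) and (ii). Then \eqref{sys} is exactly controllable on $[0,T]$. In particular, this holds under (i) and \eqref{rate}.
\end{thm}

\begin{proof}
Fix $y^0,y^T$, and put $F(t,y)=-A(t,y)y+f(t,y)$ and $K=1+\max\{|y^0|,|y^T|\}$. Choose $S\le1/4$ so that $T/S$ is an integer and $S|F(t,y)|\le1$ for $|y|\le K$. We use Section 3 with these $S$ and $K$ and with the function $\eps$ from (ii).

It suffices to prove the following claim. For $t_1\in[S,T]$ and $y^1\in\{y^0,y^T\}$, the system can be steered from $y^0$ at time $t_1-S$ to $y^1$ at time $t_1$ by a continuous control which vanishes near both ends. Given the claim, we divide $[0,T]$ into intervals of length $S$. We go from $y^0$ to $y^T$ on the last one and from $y^0$ to $y^0$ on each of the others.

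By Peano's theorem and the choice of $S$, the equation $\dot\zeta=F(t,\zeta)$ has a solution on $[t_1-S,t_1]$ with $\zeta(t_1-S)=y^0$ and $|\zeta|\le K$. We shall follow $\zeta$ for some time and then switch on the control. The switching time is part of the fixed point.

Put $\nu=1+|\Gamma|+|f|$, and let $\Lambda=\{\lambda\in L^2(0,S):0\le\lambda\le1\}$ with the weak topology. The set $\Theta\times\Lambda$ is convex, compact and metrizable. It is non-empty, since the constant path $\Gamma(0,0)/\nu(0,0)$ satisfies \eqref{Theta}. Given $(\theta,\lambda)$, let $z=z_\theta$ be as in Lemma \ref{select}, and let
$$
\tau(s)=t_1-\int_s^S\lambda\,d\sigma\in[t_1-S,t_1].
$$
Define
$$
\cT(\theta,\lambda)=\left(\Big(\frac{\Gamma(\tau,z)}{\nu(\tau,z)},\ \frac{f(\tau,z)}{\nu(\tau,z)},\ \zeta(\tau(0)),\ y^1\Big),\ \frac1{\nu(\tau,z)}\right).
$$
The three quotients have norm at most $1$. Since $\delta$ is homogeneous and $|z(s)|<r(s)$,
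$$
\delta\Big(\frac{\Gamma(\tau(s),z(s))}{\nu(\tau(s),z(s))}\Big)=\rho(\tau(s),z(s))\ge\eps(r(s))\quad\text{a.e.}
$$
So $\cT$ maps $\Theta\times\Lambda$ into itself. It is continuous, because $(\theta,\lambda)\mapsto(\tau,z)$ is continuous into the uniform topology. By the Schauder--Tychonoff theorem, $\cT$ has a fixed point $(\theta,\lambda)$.

At the fixed point, $\tau'=1/\nu(\tau,z)$ is continuous and positive. Thus $\tau$ is a $C^1$ diffeomorphism of $[0,S]$ onto $[t_0,t_1]$, where $t_0=\tau(0)$. Moreover,
$$
z'=\tau'\big(-A(\tau,z)z+B(\tau,z)w_\theta+f(\tau,z)\big),\qquad z(0)=\zeta(t_0),\qquad z(S)=y^1 .
$$
Set $(y,u)=(\zeta,0)$ on $[t_1-S,t_0]$ and $(y,u)=(z,w_\theta)\circ\tau^{-1}$ on $[t_0,t_1]$. Then $u$ is continuous and vanishes near both ends, and $y$ is a $C^1$ solution of \eqref{sys} from $y^0$ to $y^1$. This proves the claim.
\end{proof}

For a constant control matrix that is not surjective, the theorem is optimal in every cone. This includes the cones made of symmetric non-negative definite matrices.

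\begin{thm}\label{sharp}
Let $B$ be constant with $0<\rank B<d$, and let $\cC_0\subset\R^{d\times d}$ be a cone. Let $\omega:[0,\infty)\to(0,1]$ be continuous and non-increasing, with $\omega(R)\to0$ as $R\to\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] The system $\dot y=-A(t,y)y+Bu$ is exactly controllable on $[0,T]$ for every $T>0$ and every continuous $A:[0,T]\times\R^d\to\cC_0$ such that $\delta_0(A)\ge\omega(|y|)(1+|A|)$ outside a bounded set.
\item[(b)] Condition \eqref{G0} holds and $\sup_RR\,\omega(R)=\infty$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (b), and let $A$ be as in (a). The function $\rho_0$ of \eqref{rho0} is positive and continuous, so $\rho_0(t,y)\ge c\,\omega(|y|)$ everywhere for some $c>0$. Its minimum over $|y|\le R$ is at least $c\,\omega(R)$. Remark \ref{constB} and Theorem \ref{main} give (a).

If \eqref{G0} fails for a path $M$ on $[0,S]$, take $T=S$ and $A(t,y)=M(t)$. This linear system is not controllable, and it is admitted in (a) because $\omega\to0$.

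If $R\omega(R)$ is bounded, choose $M_0\in\cC_0$ with $\delta_0(M_0)=2$ and take $A=\omega(|y|)M_0$. The inequality in (a) holds as soon as $|A|\le1$. The drift $-Ay$ is bounded, say by $C$. For a unit vector $q$ with $B^*q=0$ we get $|q\cdot(y(T)-y(0))|\le CT$, so (a) fails.
\end{proof}

For autonomous systems with one control there is no need to look for a cone, because the frozen Gramians produce one.

\begin{thm}\label{single}
Let $d\ge2$, $n=1$, $f=0$, and let $A=A(y)$ and $B=B(y)$ be of class $C^1$. Assume that $G(v)$ is invertible for every $T>0$ and every $v\in C([0,T];\R^d)$. Then there is an orthonormal basis $e_1,\dots,e_d$ in which, for all $y$,
\begin{equation}\label{hess}
B(y)=|B(y)|e_1\ne0,\qquad A_{ij}(y)=0\ \ (i>j+1),\qquad A_{j+1,j}(y)>0 .
\end{equation}
If, moreover,
\begin{equation}\label{rate1}
\frac{|y|\,\min_jA_{j+1,j}(y)}{1+|A(y)|}\longrightarrow\infty\quad\text{as }|y|\to\infty,
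\end{equation}
then \eqref{sys} is exactly controllable on every $[0,T]$. A finite positive limit in \eqref{rate1} is not sufficient.
\end{thm}

\begin{proof}
Let $0\le j<d$, suppose that $e_1,\dots,e_j$ have been chosen, and let $V_j$ be their span. For $j=0$ put $c(y)=B(y)$. For $j\ge1$ assume that $B(y)\in V_1$ and $A(y)V_{j-1}\subset V_j$ for all $y$, and let $c(y)$ be the orthogonal projection of $A(y)e_j$ onto $V_j^\perp$.

There is no $C^1$ map $\chi$ from a non-empty open subset of $V_j^\perp\setminus\{0\}$ to $\R^d$ such that $p\cdot c(\chi(p))\equiv0$. Otherwise $A(\chi(p))^*p\in V_j^\perp$ and $B(\chi(p))\cdot p=0$. A local solution of $p'=A(\chi(p))^*p$ in $V_j^\perp$ would then satisfy \eqref{adj} for $v=\chi(p)$, and $G(v)$ would be singular.

Taking $\chi$ constant, we see that $c$ vanishes nowhere. Suppose that a directional derivative $\partial_hc(y_0)$ is not parallel to $c(y_0)$. Choose $p_0\in V_j^\perp$ with $p_0\cdot c(y_0)=0$ and $p_0\cdot\partial_hc(y_0)\ne0$. Near $p_0$, the implicit function theorem gives a map $\chi(p)=y_0+\sigma(p)h$ of the excluded kind. Hence all derivatives of $c$ are parallel to $c$, and $e_{j+1}=c/|c|$ is constant. By induction we obtain \eqref{hess}.

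Rescale the control so that $B=e_1$. Let $\cC_0$ be the cone of matrices $M$ with $M_{ij}=0$ for $i>j+1$ and $M_{j+1,j}>0$. Then $\delta_0(M)=\min_jM_{j+1,j}$. A solution of \eqref{adj} has $p_1\equiv0$. If $p_1,\dots,p_j$ vanish identically, then $0=p_j'=M_{j+1,j}p_{j+1}$, so $p_{j+1}$ does too. Thus \eqref{G0} holds, and Theorem \ref{main} applies by Remark \ref{constB}. The last assertion follows from Proposition \ref{counter}.
\end{proof}

With several controls, a Gramian cone need not come from a fixed chain of subspaces.

\begin{ex}
Let $d=3$, $n=2$, $f=0$ and $B=N(1,\vartheta(t,y))$, where $\vartheta$ is continuous and
$$
A=\begin{pmatrix}1&0&1\\0&0&0\\1&0&1\end{pmatrix},\qquad
N(\alpha,\beta)=\begin{pmatrix}\beta&0\\-\alpha&\beta\\0&-\alpha\end{pmatrix}.
$$
The range of $B$ is the plane orthogonal to $(1,\vartheta,\vartheta^2)$. If $\vartheta$ is not constant, these planes have no common line. Take $\cC=\{(\lambda A,N(\alpha,\beta)):\lambda,\alpha>0,\ \beta\in\R\}$. A solution of \eqref{adj} has the form $p=p_1(1,b,b^2)$ with $b=\beta/\alpha$. Hence
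$$
0=(p_1p_3-p_2^2)'=\lambda(p_1+p_3)^2=\lambda p_1^2(1+b^2)^2,
$$
and $p=0$. So $\cC$ is a Gramian cone, and $\rho\ge c/(1+|\vartheta|)$ for some $c>0$. The system is therefore exactly controllable whenever $\vartheta=o(|y|)$ at infinity, uniformly in $t$.
\end{ex}

\section{Applications to porous media and population dynamics}

The model problem of \cite{DKMN} is $\dot y=-|y|^mAy+Bu$. Proposition 2.3 of that paper states that the Kalman condition makes all its frozen Gramians invertible. This fails when $m>0$ and $\rank B<d$, since $G(0)=TBB^*$. Theorem \ref{main} still applies, because a degeneracy on a bounded set can be moved into $f$.

\begin{cor}\label{porous}
Let $A$ and $B$ be constant matrices with $\rank B<d$, and let $T>0$. Let $a:(0,\infty)\to[0,\infty)$ be continuous and monotone for large $R$, with $Ra(R)\to0$ as $R\to0$. Then
$$
\dot y=-a(|y|)Ay+Bu,
$$
with zero drift at the origin, is exactly controllable on $[0,T]$ if and only if
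$$
\rank[B\,|\,AB\,|\cdots|\,A^{d-1}B]=d\qquad\text{and}\qquad\sup_RR\,a(R)=\infty .
$$
In particular, for $a(R)=R^m$ with $m>-1$, controllability is equivalent to the Kalman condition.
\end{cor}

If $\rank B=d$, the Kalman condition holds and every $C^1$ curve is a trajectory, so the last equivalence is true in that case too.

\begin{proof}
Assume both conditions. Then $A\ne0$ and $B\ne0$. Take $\cC_0=\{\lambda A:\lambda>0\}$. For a path $\lambda(s)A$, the solutions of $p'=\lambda A^*p$ are $\exp(A^*\int_0^s\lambda)\,p(0)$, so the Kalman condition gives \eqref{G0}. Choose $R_*$ such that $a$ is positive and monotone on $[R_*,\infty)$, and put $\tilde a(R)=a(\max\{R,R_*\})$. The drift equals $-\tilde a(|y|)Ay+f(y)$, where $f$ is continuous and compactly supported. Hence, for some $c>0$,
$$
\min_{|y|\le R}\rho_0\ge c\min\{1,a(R_*),a(R)\},\qquad R\ge R_*,
$$
and Theorem \ref{main} applies.

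If $Ra(R)$ is bounded, then so is the drift, and controllability fails as in the proof of Theorem \ref{sharp}. If the Kalman condition fails, there are a complex row vector $q\ne0$ and $\lambda\in\mathbb C$ with $qB=0$ and $qA=\lambda q$. Then
$$
\frac d{dt}|qy|^2=-2\,a(|y|)\,|qy|^2\,{\rm Re}\,\lambda .
$$
So $|qy|$ is non-increasing along all trajectories or non-decreasing along all of them, and controllability fails again.
\end{proof}

\begin{rem}\label{compare}
Let $n=1$, $d\ge3$ and $a(R)=(1+R)^m$ with $-1<m<0$. Take a constant $v$ with $|v|=R$, and test $G(v)$ on a unit vector orthogonal to $B,AB,\dots,A^{d-2}B$. This gives $\gamma(R)=O(R^{2m(d-1)})$. Thus the frozen Gramians have no uniform lower bound, and Proposition \ref{ball} does not apply when $m\le-1/(d-1)$. Corollary \ref{porous} shows that the true threshold is $m=-1$ in every dimension.
\end{rem}

Next, consider a population living on the vertices $1,\dots,d$ of a graph with at least one edge. It migrates along the edges at rates $c_{ij}=c_{ji}\ge0$ which depend continuously on time and on the whole state. Individuals are added or removed only on a set $Z$ of vertices:
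\begin{equation}\label{net}
\dot y_i=\sum_{j\sim i}c_{ij}(t,y)(y_j-y_i)+f_i(t,y)+\mathbf 1_Z(i)\,u_i .
\end{equation}
No sign constraint is imposed on $y$ or $u$. Mark the vertices of $Z$. Whenever a marked vertex has exactly one unmarked neighbour, mark that neighbour. The set $Z$ is called \emph{zero forcing} if this process marks all vertices. For the role of this notion, and of related conditions, in linear controllability, see \cite{BDHSY,RHS}.

\begin{cor}\label{network}
Let $Z$ be zero forcing and let $0\le\beta<\alpha+1$. Assume that there are $k_1,k_2>0$ such that, for large $|y|$, all $t$ and all edges,
$$
k_1|y|^\alpha\le c_{ij}(t,y)\le k_2|y|^\beta,\qquad |f(t,y)|\le k_2|y|^\beta .
$$
Then \eqref{net} is exactly controllable on $[0,T]$. For each $\beta\ge0$, the conclusion can fail if $\beta=\alpha+1$.
\end{cor}

\begin{proof}
Add a compactly supported continuous function to the rates so that they become positive everywhere, and compensate for it in $f$. Let $\cC_0$ be the cone of Laplacian matrices of the graph with positive edge weights. The value of $\delta_0$ is at least the smallest weight. A solution of \eqref{adj} vanishes on $Z$. If it vanishes identically at $i$ and at all neighbours of $i$ except $j$, then $0=p_i'=M_{ji}p_j$ with $M_{ji}\ne0$, so it vanishes at $j$. Thus \eqref{G0} holds. Since $\rho_0\ge c|y|^{\alpha-\beta}$ for large $|y|$, Theorem \ref{main} applies.

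For the last assertion, take the path $1\sim2\sim3$ with $Z=\{1\}$ and $f=0$. Let $c_{12}=(1+|y|^2)^{(\beta-1)/2}$ and $c_{23}=(1+|y|^2)^{\beta/2}$. The difference $D=y_2-y_3$ satisfies
$$
\dot D=c_{12}(y_1-y_2)-2c_{23}D\le c_{23}(\sqrt2-2D).
$$
Hence no trajectory starting at the origin reaches $D=1$.
\end{proof}

Finally, consider the deterministic two-species model simulated in \cite[Section 5]{DKMN}:
$$
\dot y_1=|y_1+y_2|(-2y_1+2y_2)+u,\qquad \dot y_2=|y_1+y_2|(y_1-y_2).
$$
Its coefficient vanishes on a whole line, so we factor the drift differently. Take the entire right-hand side of the first equation as a new control. The second equation can be written as $\dot y_2=\sigma y_1-hy_2-y_1$, where
$$
\sigma=1+|y_1+y_2|+\frac{y_2^2}{1+|y|},\qquad h=|y_1+y_2|+\frac{y_1y_2}{1+|y|}.
$$
This is \eqref{sys} with $B=(1,0)^*$, $f=(0,-y_1)^*$, and $A$ having rows $(0,0)$ and $(-\sigma,h)$. The cone $\cC_0=\{M:M_{21}<0\}$ satisfies \eqref{G0}, and $\delta_0(A)=\sigma$. Both $\sigma$ and $1+|A|+|f|$ are comparable with $1+|y|$, so $\rho_0$ is bounded away from zero. The model is therefore exactly controllable in every positive time.

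\begin{rem}
Theorem \ref{sharp} is a statement about classes of systems, and we do not claim that (i) and (ii) are necessary for each individual system. Convexity of $\cC$ was used only to make $\Theta$ convex and weakly compact. We do not know whether Theorem \ref{main} holds without it.
\end{rem}

\end{document}
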